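# Online Capacitated Facility Location with Removable Facilities in General Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric facility location with hard capacities and splittable demands in the *removable* online model. The clients are known, the facilities arrive one at a time, and a facility may be discarded at any time but never recovered. The algorithm is charged for all the facilities it currently holds and for the cheapest assignment of the demands to them. With one client, this is the online minimization knapsack problem of Han and Makino. We prove three results.

- (i) There is a randomized algorithm whose competitive ratio against an oblivious adversary is an absolute constant, for every metric and arbitrary costs and capacities. No capacity is violated. The algorithm remembers the data of discarded facilities, the constant is very large, and we do not claim a polynomial running time.
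- (ii) No deterministic algorithm has a constant competitive ratio over all metrics, even if every opening cost is 0 or 1.
- (iii) Both statements also hold when all the facilities are given at the start and the demands decrease over time.

## 1 Introduction

In the minimization knapsack problem (Min-Knapsack), we look for a cheapest set of items whose sizes add up to a given demand. Han and Makino [8] discovered that its online version has a constant competitive ratio if held items may be removed, although the maximization version does not [10]. This raises the question of how far their phenomenon extends among covering problems. It does not reach set cover, where the best ratio in this model is $\Theta(\sqrt n)$ for $n$ elements [4].

We show that it extends to the whole of *metric capacitated facility location* (CFL). Here the demand is spread over clients in a metric space, the items are facilities, and serving a unit of demand costs the distance travelled. Min-Knapsack is the case in which all distances are zero. As in Min-Knapsack, a later arrival may leave almost any part of the demand uncovered. The algorithm must hold a reserve for every such future, yet the entire reserve may cost only a constant times the present optimum.

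**Related work:** The removable model for knapsack problems goes back to Iwama and Taketomi [9]. For Min-Knapsack, Han and Makino [8] gave a deterministic ratio of 8, a randomized ratio of $2e$, and a deterministic lower bound of 2. Emek and Rosén [4] noted that their streaming bounds for set cover carry over to this model.

Offline CFL has constant-factor approximations by local search [2, 14]. Its standard linear relaxation has a constant gap for uniform opening costs [11], but an unbounded gap in general. An, Singh and Svensson [1] found the first relaxation that yields a constant-factor algorithm.

Work on online facility location has mostly let the *clients* arrive. The optimal ratio is then $\Theta(\log n/\log\log n)$, with or without randomization [6, 13]. Client departures and recourse are treated in [3, 7], where facilities can still be opened at later times. We are not aware of a published competitive algorithm for CFL with arriving, removable facilities.

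**Our results:** Our main result is a randomized $O(1)$-competitive algorithm against an oblivious adversary (Theorem 1). Its ratio does not depend on the number of clients, the dimension of the space, or the range of the numbers. It has three parts.

The first part replaces the guessed optimal value of [8] by a *budget*, which is a measure on the clients. The budget decreases pointwise over time, and its total is at most three times the optimum. The second part spends the budget on fractions of facilities, one distance scale after another. Half of the money at each scale is always sent on, which creates a reserve of cheaper facilities. The third part rounds the fractions online. Independent sampling alone could leave the demand uncovered, so the failures of each sample are repaired by a further, much smaller sample.

We also prove that randomization is necessary (Theorem 2). Table 1 gives the resulting picture, with the results of this paper in bold.

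Table 1: Competitive ratios in the removable model, for $n$ clients or elements

| problem | deterministic | randomized |
|---|---|---|
| Min-Knapsack | at most 8 [8] | at most $2e$ [8] |
| metric CFL | **unbounded** | **$O(1)$** |
| set cover | $\Theta(\sqrt n)$ [4] | $\Theta(\sqrt n)$ [4] |

The upper bound is qualitative. Our constant is $10^{12}$, which we have not tried to reduce, and we do not bound the running time. Also, the algorithms of [8] make no use of discarded items, whereas ours remembers their data. The lower bound allows unlimited memory and computation.

Several ingredients have predecessors. A reserve of geometrically cheaper items is the main idea of [8]. The radius at which a ball can pay for a facility comes from Mettu and Plaxton [12], and sampling in proportion to local cost comes from Meyerson [13]. Greedy selection of disjoint balls [15] and uncrossing of tight constraints are standard.

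Section 2 defines the problem and states the duality that we use. Section 3 describes and analyzes the algorithm, Section 4 proves the lower bound, and Section 5 treats decreasing demands.

## 2 Preliminaries

We call facilities *items* and capacities *sizes*.

> **Problem CFL**
>
> Input: A finite set $X$ of clients in a metric space with distance $d$, demands $b(x)\ge0$, and a set $I$ of items. Item $i$ has a location, a cost $c_i\ge 0$ and a finite size $s_i>0$.
>
> Output: A set $F\subseteq I$ that minimizes $c(F)+g(F)$.

Here $c(F)=\sum_{i\in F}c_i$. The *service cost* $g(F)$ is the least cost of sending all the demand to $F$, where demands may be split, item $i$ receives at most $s_i$, and each unit pays the distance it travels. If this is impossible, then $g(F)=\infty$.

In the online problem, $X$ and $b$ are known and one item is revealed in each round. Let $I(t)$ be the first $t$ items, and let $OPT(t)$ be their optimal value. The algorithm holds a set $F(t)$, which consists of members of $F(t-1)$ and possibly the new item. Let $t_0$ be the first round with $OPT(t)<\infty$. Our algorithm keeps every item before that round, so we regard all of $I(t_0)$ as arriving in round $t_0$. An algorithm is *$\lambda$-competitive* if

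$$E[c(F(t))+g(F(t))]\le\lambda\, OPT(t)$$

for every fixed input sequence and every $t\ge t_0$. In particular, $F(t)$ must be feasible with probability 1.

Removal is necessary already for one client [8]. The next lemma, a simple relative of the bound in [4], shows that the triangle inequality is necessary too.

**Lemma 1** *If unit service costs are arbitrary, then every randomized algorithm for $n$ clients has ratio $\lambda\ge\sqrt n/2$.*

*Proof.* All demands are 1, and every service not mentioned below costs $n$ per unit. First present an item of cost $\sqrt n$ that can serve everybody for free. Then present, for each client, an item of cost 1 that can serve that client for free. The unit-cost item of some client $x$ is held with probability at most $\lambda/\sqrt n$. Now give every other client such an item of cost 0. The optimum is 1, so $\lambda\ge(1-\lambda/\sqrt n)\sqrt n$. $\square$

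Let $p_i$ be a client nearest to item $i$, and let $\delta_i$ be its distance from $i$. We replace the distance between $i$ and $x$ by $\delta_i+d(p_i,x)$. This multiplies each distance by a factor between 1 and 3. From now on, $g$ and $OPT$ refer to these modified costs unless we say otherwise. The *unit price* of item $i$ is

$$\pi_i=\delta_i+c_i/s_i .$$

We write $a^+=\max\{a,0\}$ and $\rho_j=10^j$ for $j\in\mathbb Z$. The closed ball in $X$ is $B(x,r)$. A *measure* is a nonnegative vector $\mu$ on $X$, and $|\mu|=\mu(X)$. Let $\mathcal L$ be the set of nonnegative 1-Lipschitz functions on $X$, and let $b\cdot\varphi=\sum_x b(x)\varphi(x)$.

**Lemma 2** *For every set $F$ of items,*

$$g(F)=\sup_{\varphi\in\mathcal L}\Big(b\cdot\varphi-\sum_{i\in F}s_i(\varphi(p_i)-\delta_i)^+\Big).\tag{1}$$

*Proof.* We have $\varphi(x)\le(\varphi(p_i)-\delta_i)^++\delta_i+d(p_i,x)$. Summing over the units of an assignment shows that the supremum is at most $g(F)$.

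If $F$ is infeasible, large constant functions make the supremum infinite. Otherwise, linear programming duality gives numbers $\gamma_i\ge0$ with $g(F)=b\cdot\varphi-\sum_{i\in F} s_i\gamma_i$, where $\varphi(x)=\min_{i\in F}(\gamma_i+\delta_i+d(p_i,x))$. This $\varphi$ lies in $\mathcal L$ and satisfies $(\varphi(p_i)-\delta_i)^+\le\gamma_i$. $\square$

## 3 A randomized algorithm for general metrics

In each round $t\ge t_0$, the algorithm runs Procedures A, B and C below, in this order. Procedures A and B are deterministic and do not look at the outcome of C. We omit $t$ when it is clear.

### 3.1 A decreasing budget

Let $\nu$ be a measure. For an item $i$, put $\alpha_i(r)=0$ for $r<\pi_i$. For $r\ge\pi_i$, put

$$\alpha_i(r)=\min\Big\{1,\Big(\frac{\nu(B(p_i,r))}{c_i}-1\Big)^+\Big\},$$

with the value 1 if $c_i=0$. One may think of $\alpha_i(r)$ as the fraction of its size that $i$ offers at unit price $r$. An item of positive cost offers nothing until the budget within distance $r$ exceeds its cost. Define

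$$P_i(a)=s_i\int_0^a\alpha_i(r)\,dr,\qquad \Phi_\nu(\varphi)=b\cdot\varphi-\sum_{i\in I(t)}P_i(\varphi(p_i)).$$

We call $\nu$ *sufficient* if

$$\Phi_\nu(\varphi)\le\nu(\operatorname{supp}\varphi)\quad\text{for all }\varphi\in\mathcal L.\tag{2}$$

The function $\Phi_\nu(\varphi)$ is jointly continuous in $\nu$ and $\varphi$. It is also *local*: it depends only on the values of $\nu$ on $\operatorname{supp}\varphi$, because $B(p_i,r)\subseteq\operatorname{supp}\varphi$ whenever $r<\varphi(p_i)$.

> **Procedure A**
>
> Let $\nu_t$ be a sufficient measure of minimum total, subject to $\nu_t\le\nu_{t-1}$ if $t>t_0$.

Such a measure exists. If all values of $\nu$ are large, then $P_i(a)=s_i(a-\pi_i)^+\ge s_i(a-\delta_i)^+-c_i$. Hence $\Phi_\nu\le OPT$ by (1), and $\nu$ is sufficient. In later rounds $\nu_{t-1}$ remains sufficient, since a new item can only lower $\Phi$. The minimum is attained by compactness.

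**Lemma 3** *Suppose that $|\nu|>3\,OPT$ and that (2) holds whenever $\operatorname{supp}\varphi\ne X$. Then $\Phi_\nu(\varphi)\le3\,OPT$ for all $\varphi\in\mathcal L$. In particular, $\nu$ is sufficient.*

*Proof.* Let $F^*$ be an optimal solution. For $o\in F^*$, let $a_o$ be the least $r\ge0$ with $\nu(B(p_o,r))\ge2c_o$. Put

$$\kappa(x)=\max_{o\in F^*}(a_o-d(x,p_o))^+,\qquad\eta=\min\{\varphi,\kappa\},\qquad\psi=\varphi-\eta .$$

Then $\eta$ and $\psi/2$ belong to $\mathcal L$. The open balls of radius $a_o$ around the points $p_o$ cover $\operatorname{supp}\eta$. Thus $\nu(\operatorname{supp}\eta)\le2c(F^*)<|\nu|$, and (2) gives $\Phi_\nu(\eta)\le2c(F^*)$.

If $o\in F^*$ and $\psi(p_o)>0$, then $\eta(p_o)\ge a_o$, so $\alpha_o(r)=1$ for $r\ge\max\{\eta(p_o),\pi_o\}$. Hence every $o\in F^*$ satisfies

$$P_o(\varphi(p_o))-P_o(\eta(p_o))\ge s_o(\psi(p_o)-\pi_o)^+\ge s_o(\psi(p_o)-2\delta_o)^+-c_o .$$

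For the other items this difference is nonnegative. Applying (1) to $\psi/2$, we get

$$\Phi_\nu(\varphi)\le\Phi_\nu(\eta)+2g(F^*)+c(F^*)\le3\,OPT.\qquad\square$$

**Lemma 4** *For every $t\ge t_0$, we have $|\nu_t|\le3\,OPT(t)$.*

*Proof.* Suppose not, and write $\nu=\nu_t$. Call $\varphi$ *tight* if (2) holds with equality. For either side of (2), the sum of the values at $\varphi$ and $\psi$ equals the sum of the values at $\max\{\varphi,\psi\}$ and $\min\{\varphi,\psi\}$. Hence the maximum of two tight functions is tight. As the zero function is tight, there is a tight $\varphi^*$ whose support contains the support of every tight function. By Lemma 3, $\nu(\operatorname{supp}\varphi^*)\le3\,OPT<|\nu|$. Choose $x\notin\operatorname{supp}\varphi^*$ with $\nu(x)>0$.

Consider a set $A$ with $x\in A\ne X$. The functions in $\mathcal L$ that vanish outside $A$ form a compact set. The maximum of $\Phi_\nu$ over this set is strictly less than $\nu(A)$, since otherwise a maximizer would be tight and positive at $x$.

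Now decrease $\nu(x)$ slightly. These finitely many strict inequalities persist, and so does $|\nu|>3\,OPT$. By locality, the constraints (2) with $\varphi(x)=0$ do not change. So (2) still holds whenever $\operatorname{supp}\varphi\neq X$, and Lemma 3 shows that the new measure is sufficient. This contradicts the choice of $\nu_t$. $\square$

### 3.2 A fractional algorithm

Let $K=10^8$. We spend the budget in *stages* $j\in\mathbb Z$, and one unit of budget buys $K$ units of item cost. Stage $j$ receives a measure $\mu_j$ and produces a measure $\mu_{j+1}$.

When an item $i$ of positive cost arrives, an amount $c_i$ of it is given to the first stage with $\rho_j\ge\pi_i$. In each round, a stage has available what it held before and what it has just received. It passes on to stage $j+1$ whatever it does not hold.

Fix a stage $j$, and write $B_x=B(x,\rho_j)$. Its state consists of $\mu_{j+1}$ and two nonnegative arrays. The number $z(x,i)$, defined for $p_i\in B_x$, is the money at $x$ spent on item $i$. The number $f(x,x')$, defined for $x'\in B_x$, is the money moved from $x$ to $x'$. The stage holds the amount $K\sum_xz(x,i)$ of item $i$. We maintain four conditions.

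- (S1) $\sum_iz(x,i)+\sum_{x'}f(x,x')=\mu_j(x)/2$ for every $x$.
- (S2) $\mu_{j+1}(x')=\mu_j(x')/2+\sum_xf(x,x')$ for every $x'$.
- (S3) If $z(x,i)>0$, then $c_i\le4\mu_{j+1}(B_x)$.
- (S4) Suppose that the stage has ever passed on a positive amount of item $o$, and that $p_o\in B_x$. Then $z(x,i)>0$ implies $c_i\le c_o$, and $f(x,\cdot)\ne0$ implies $4\mu_{j+1}(B_x)\le c_o$.

Condition (S3) allows a purchase only if a comparable amount of money remains nearby for the later stages.

The *trivial state* has $z=0$, $f(x,x)=\mu_j(x)/2$ and $\mu_{j+1}=\mu_j$. Initially all stages are trivial, with $\mu_j=\nu_{t_0}$. A stage stays trivial, with $\mu_j=\nu_t$, as long as $\rho_j<\pi_i$ for all items of positive cost so far. The other stages are updated in increasing order.

> **Procedure B for stage $j$**
>
> 1. Consider the states that hold only available amounts, do not increase any value of $\mu_{j+1}$, and satisfy the following: (S1), (S3), (S2) with "$\ge$" in place of "$=$", and (S4) for the items passed on in earlier rounds.
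> 2. Among them, minimize $|\mu_{j+1}|$. Subject to this, maximize $\sum_{x,i}z(x,i)(4\mu_{j+1}(B_x)-c_i)$. Subject to both, minimize $\sum_{x,i}z(x,i)$.
> 3. Pass on all amounts that are not held.

For $c_i>0$, let $c_iy_i$ be the total amount of $i$ held by all stages. For $c_i=0$, put $y_i=1$.

**Lemma 5** *Procedure B is well defined and maintains (S1)–(S4). Each $y_i\in[0,1]$ is nonincreasing in time, and $\sum_ic_iy_i\le K|\nu_t|$.*

*Proof.* By induction on $j$, the measure $\mu_j$ has not increased. Scale down the old $z(x,\cdot)$ and $f(x,\cdot)$ to restore (S1), and keep the old $\mu_{j+1}$. This state is allowed in Step 1. All conditions in Step 1 are closed, so an optimal state exists.

To prove (S4), let $o$ have an unused amount, and let $p_o\in B_x$. If $z(x,i)>0$ and $c_i>c_o$, shift a little from $z(x,i)$ to $z(x,o)$. If $f(x,x')>0$ and $4\mu_{j+1}(B_x)>c_o$, shift a little from $f(x,x')$ to $z(x,o)$. Keep $\mu_{j+1}$ fixed in both cases. The new state is allowed. In the second case this uses $c_o<4\mu_{j+1}(B_x)\le c_{o'}$, which holds for each previously passed $o'$ with $p_{o'}\in B_x$. Either shift improves the second objective, a contradiction.

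Suppose next that (S2) is strict at $x'$. If some $z(x,i)>0$ has $x'\in B_x$ and equality in (S3), shift a little from $z(x,i)$ to $f(x,x')$. This preserves (S4), since $4\mu_{j+1}(B_x)=c_i\le c_{o'}$ for each $o'$ as above. It leaves the first two objectives unchanged and improves the third. If there is no such $z(x,i)$, we can decrease $\mu_{j+1}(x')$. Both cases are contradictions, so (S2) holds.

Amounts move only to later stages. Thus, for each $j$, the amount of $i$ held by the stages up to $j$ is nonincreasing in time, and so is $y_i$. Finally, stage $j$ spends exactly $|\mu_j|-|\mu_{j+1}|$ by (S1) and (S2). These differences sum to at most $|\nu_t|$. $\square$

If $y_o<1$, then every stage $j$ with $\rho_j\ge\pi_o$ has passed on a positive amount of $o$. So (S4) applies to $o$ at all these stages.

### 3.3 Online rounding

Items of cost 0 are always held. The others are divided into *classes* by the cost ranges $(2^{\ell-1},2^\ell]$, and each class is rounded separately.

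Fix a class. It has *tiers* $q=0,1,2,\dots$, with parameters

$$\theta_q=2^{-q-2},\qquad W_q=2-2^{-q}.$$

Note that $W_{q+1}=W_q+2\theta_q$. An item that has entered tier $q$ remains recorded there. It has a weight $w_i=w_i^{(q)}\le W_q$, which never increases. Every item enters tier 0 on arrival, and its weight there is $y_i$. Let the numbers $\xi_{i,q}$ be independent and uniform in $(0,1]$. The *sample* of tier $q$ is

$$S_q=\{i\text{ in tier }q:\ \xi_{i,q}\le\beta_i\},\qquad\beta_i=\min\{1,100\,w_i/\theta_q\}.$$

The set $F(t)$ consists of the items of cost 0 and of all the samples of all the classes.

Tier $q$ also maintains numbers $e_k(i)$ for $k\in\mathbb Z$. They vanish for $\rho_k<\pi_i$, and they satisfy $e_{k-1}(i)\le e_k(i)\le w_i$ and

$$\sum_{i:\ \pi_i\le\rho_k,\ p_i\in B(x,\rho_{k+q})}\big(w_i-e_k(i)\big)\le\theta_q\qquad\text{for all }x\in X,\ k\in\mathbb Z.\tag{3}$$

Thus $e_k(i)$ is the weight that must be represented at scale $k$, and the remaining weight is sparse. We call the difference $e_k(i)-e_{k-1}(i)$ a *request* of $i$ of *scale* $k$. It may be assigned fractionally to items $h$ of the tier with

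$$\pi_h\le\rho_k\quad\text{and}\quad d(p_i,p_h)\le6\rho_{k+q}.\tag{4}$$

The tiers are updated in increasing order.

> **Procedure C for tier $q$**
>
> 1. For an entering item, set $e_k(i):=w_i$ whenever $\rho_k\ge\pi_i$. For every other item, set $e_k(i):=\min\{e_k(i),w_i\}$.
> 2. For $k$ in increasing order, and for each $i$ in turn, lower $e_k(i)$ until it equals $e_{k-1}(i)$ or an inequality (3) containing it is tight.
> 3. Update $S_q$. An item that is already in tier $q+1$ gets its previous weight there as its *load limit*. Every other item gets the load limit $W_{q+1}$.
> 4. Assign all requests subject to (4) and the load limits, minimizing the total load outside $S_q$.
> 5. Each item outside $S_q$ enters tier $q+1$, if it has not yet done so. Its load becomes its weight there.

**Lemma 6** *Procedure C is well defined, and a discarded item is never held again.*

*Proof.* Steps 1 and 2 preserve (3). The requests of an entering item can be assigned to that item itself. For any other item, no $e_k(i)$ has increased. Its new requests can therefore be matched into its old requests of equal or smaller scale, and they can use the old assignment. So Step 4 is feasible.

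The load limits ensure that the weights in tier $q+1$ are at most $W_{q+1}$ and never increase. An item that is not held has entered every tier and lies in no sample. Since its weights do not increase, this remains so. $\square$

Let $|w^{(q)}|$ be the total weight in tier $q$.

**Lemma 7** *In every round, $E|w^{(q+1)}|\le E|w^{(q)}|/25$.*

*Proof.* Condition on the random numbers of the tiers below $q$. This fixes the weights and requests of tier $q$, and each item $i$ lies in $S_q$ independently with probability $\beta_i$. Write $\theta=\theta_q$.

We construct a partial assignment to $S_q$ that misses an expected amount of at most $|w^{(q)}|/25$. This is enough: a complete assignment exists, so augmenting paths turn the partial one into a complete one without decreasing any load.

Call $i$ *heavy* if $w_i>\theta$, and *light* otherwise. A heavy item is surely sampled, and we assign its requests to itself.

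Consider a positive request of scale $k$ of a light item $i$. By Step 2, $p_i$ lies in a ball $B(x,\rho_{k+q})$ for which (3) is tight. Scan these balls by increasing scale, and select each one that is disjoint from those already selected. Attach each such request to a selected ball that meets its own ball and has no larger scale. A request of scale $k$ is then within $3\rho_{k+q}$ of the center of the selected ball.

For each selected ball, sort the attached requests by scale. Cut them into consecutive *blocks* of amount $\theta$, splitting requests if necessary; the last block may be smaller. Give each block a *source* $\sigma$, which is a nonnegative vector on the items with total $\theta$:

- For the first block, $\sigma$ consists of the terms of the tight inequality (3) of the selected ball.
- For a later block, $\sigma(i)$ is the amount requested by $i$ in the preceding block.

Every item in a source satisfies (4) for every request in its block. The selected balls are disjoint, so the sum of $\sigma(i)$ over all sources is at most $2w_i$ for a light item and at most $\theta$ for a heavy item.

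For a block with source $\sigma$, let $Z=\sum_{i\in S_q}\sigma(i)/\beta_i$. Then $EZ=\theta$. As $\sigma(i)\le w_i$,

$$\operatorname{Var}Z\le\sum_{i:\,0<\beta_i<1}\sigma(i)^2/\beta_i\le\theta^2/100 .$$

By Chebyshev's inequality, $Z<\theta/2$ with probability at most $1/25$. If $Z\ge\theta/2$, we assign the whole block, putting at most $2\sigma(i)/\beta_i$ on each $i\in S_q$.

In total, a light item receives at most $4w_i/\beta_i\le4\theta\le1$. A heavy item receives at most $W_q+2\theta=W_{q+1}$. So the load limits are respected. $\square$

If $|w^{(q)}|\le\theta_q$, then Step 2 removes all requests, and all later tiers have weight zero. By Lemma 7 and Markov's inequality, this happens for some $q$ with probability 1.

The next lemma contains all that we need about the rounding. At every scale, all but a sparse part of the fractional solution can be transported to held items.

**Lemma 8** *Fix a round, and let $Y=\sum_ic_iy_i$. Then $E\,c(F)\le870\,Y$. Moreover, with probability 1 there are numbers $m_k(i,h)\ge0$, for $k\in\mathbb Z$ and items $i\in I(t)$, $h\in F$ of positive cost with $\pi_i,\pi_h\le\rho_k$, that have the following properties.*

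- *(a) The remainder $u_k(i)=c_iy_i-\sum_hm_k(i,h)$ is nonnegative. For all $x\in X$ and $V>0$, its sum over the items with $\pi_i\le\rho_k$, $p_i\in B(x,\rho_k)$ and $c_i\le V$ is at most $2V$.*
- *(b) $\sum_im_k(i,h)\le4c_h$.*
- *(c) If $m_k(i,h)>0$ and $y_h=1$, then $d(p_i,p_h)\le6\rho_k$.*
- *(d) The quantity $T=\sum_k\rho_k^{-1}\sum_{i,h}m_k(i,h)\,d(p_i,p_h)$ satisfies $ET\le24\,Y$.*

*Proof.* By Lemma 7, the expected number of held items in a class is at most $\sum_q400(2/25)^q|w^{(0)}|\le435|w^{(0)}|$. Costs in a class differ by a factor less than 2, which gives the first claim.

Fix $k$ and a class. Start a flow of amount $y_i$ in tier 0 at each item with $\pi_i\le\rho_k$. Of the flow at item $i$ in tier $q$, the fraction $1-e_k(i)/w_i$ is *lost*. The rest follows, proportionally, the assignment of the requests of $i$ of scale at most $k$. Flow that reaches an item of $S_q$ stops. Flow that reaches another item continues from that item in tier $q+1$.

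By induction, the flow at $i$ in tier $q$ is at most $w_i^{(q)}$, and it visits only items of unit price at most $\rho_k$. With probability 1, all flow eventually stops or is lost. Let $m_k(i,h)$ be $c_i$ times the flow that starts at $i$ and stops at $h$.

Flow starting in $B(x,\rho_k)$ is inside $B(x,\rho_{k+q})$ when it begins tier $q$, because $\rho_k+6\sum_{l<q}\rho_{k+l}\le\rho_{k+q}$. By (3), at most $\sum_q\theta_q=1/2$ of it is lost. The numbers $2^\ell$ with $2^{\ell-1}<V$ sum to less than $4V$, and (a) follows.

A held item lies in exactly one sample and has load at most 2, which gives (b). An item with $y_h=1$ lies in $S_0$, which gives (c).

A request of scale $k'$ in tier $q$ is used only for $k\ge k'$, and it moves flow by at most $6\rho_{k'+q}$. We have $\sum_{k\ge k'}6\rho_{k'+q}/\rho_k<7\cdot10^q$. So the class contributes at most $2^\ell\cdot7\sum_q(10/25)^q|w^{(0)}|\le12\cdot2^\ell|w^{(0)}|$ to $ET$. This proves (d). $\square$

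### 3.4 The competitive ratio

Fix a round, and write $\nu=\nu_t$. It remains to bound $g(F)$. For an item $o$ with $y_o<1$, let

$$r_o=\min\{r\ge\pi_o:\ \nu(B(p_o,r))>c_o\},$$

where the minimum of the empty set is $\infty$. Then $r_o>0$, and $P_o(a)=0$ for $a\le r_o$.

We first show that the budget near such items has been turned into held items of much larger total cost.

**Lemma 9** *Let $O$ be a set of items with $y_o<1$ and $r_o\le\rho_k$, and let $U=\bigcup_{o\in O}B(p_o,\rho_k)$. Let $N$ be the sum of $m_{k+3}(i,h)$ over all $h$ and all $i$ such that $d(p_i,p_o)\le\rho_{k+3}$ for some $o\in O$. Then $K\nu(U)\le20N$.*

*Proof.* We view the current states of the stages as a Markov process on *coins*. The coins start with mass distribution $\nu$ at a trivial stage below $k$. At stage $j$, a coin at $x$ stays with probability $1/2$, moves to $x'$ with probability $f(x,x')/\mu_j(x)$, and is spent on $i$ with probability $z(x,i)/\mu_j(x)$. By (S1) and (S2), the coins that reach stage $j$ have distribution $\mu_j$. The mass spent on $i$ is $c_iy_i/K$.

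Let $o\in O$ and $j\in\{k+1,k+2\}$. By (S4), coins in $B(p_o,\rho_j/2)$ at stage $j$ buy only items of cost at most $c_o$. If some $x$ in this ball has $f(x,\cdot)\ne0$, then

$$\mu_j(B(p_o,\rho_j/2))\le2\mu_{j+1}(B(x,\rho_j))\le c_o/2 .$$

Otherwise every coin in the ball is spent with probability $1/2$. Now take any family of coins specified by their positions at some stage up to $j$. If all its members that reach stage $j$ are then in this ball, we obtain

$$\text{mass of the family}\le2\,(\text{its mass spent by the end of stage }j)+c_o/2.\tag{5}$$

*Purchases near one item.* Call a pair $(j,x)$ *close to $o$* if $j\le k+1$ and $d(x,p_o)\le\rho_k+\rho_j/4$. If $(j,x)$ is close and $j\le k$, then $(j+1,x')$ is close for every $x'\in B(x,\rho_j)$. A close pair with $j=k+1$ has $d(x,p_o)\le\rho_{k+1}/2$. Let $V_o$ be the maximum of $c_o$ and the costs of all items bought at pairs close to $o$.

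We claim that a mass of at least $V_o/16$ is spent at pairs close to $o$. If $V_o\le4c_o$, apply (5) with $j=k+1$ to the coins that start in $B(p_o,\rho_k)$. Their mass exceeds $c_o$, so they spend at least $c_o/4\ge V_o/16$.

If $V_o>4c_o$, then an item of cost $V_o$ is bought at a close pair $(j,x)$ with $j\le k$. By (S3), the coins in $B(x,\rho_j)$ at stage $j+1$ have mass at least $V_o/4$. They remain close to $o$ through stage $k+1$. By (5) for that stage, they spend at least $(V_o/4-c_o/2)/2\ge V_o/16$. This proves the claim.

Scan $O$ by nonincreasing $V_o$, and select $o$ if $p_o$ is farther than $3\rho_{k+1}$ from the points already selected. Let $\Sigma$ be the sum of $V_o$ over the selected items. Items bought at pairs close to $o$ lie in $B(p_o,1.5\rho_{k+1})$, and these balls are disjoint for the selected items. The claim and Lemma 8(a) give

$$N\ge(K/16-2)\Sigma\ge K\Sigma/32.\tag{6}$$

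*The coins from $U$.* For each $x\in U$, choose $o\in O$ with $x\in B(p_o,\rho_k)$. Then choose a selected $o^*$ with $d(p_o,p_{o^*})\le3\rho_{k+1}$ and $V_{o^*}\ge V_o$, and put the coins that start at $x$ in the family of $o^*$.

Through stage $k+1$, these coins are close to $o$. If they reach stage $k+2$, they are within $4.5\rho_{k+1}\le\rho_{k+2}/2$ of $p_{o^*}$. So (5) applies to the family of $o^*$ with $j=k+2$. Every item that the family buys through stage $k+2$ has cost at most $V_{o^*}$, has unit price at most $\rho_{k+2}$, and lies in $B(p_{o^*},\rho_{k+3})$. By Lemma 8(a), all the families together spend at most $(N+2\Sigma)/K$ through that stage. Summing (5) and using (6),

$$K\nu(U)\le2(N+2\Sigma)+K\Sigma/2\le20N.\qquad\square$$

Define

$$R(x)=\min_{o:\ y_o<1}\big(r_o+d(x,p_o)\big).$$

All items with $y_i=1$ are held, and $P_i(a)\le s_i(a-\pi_i)^+$. If $R\equiv\infty$, then $P_o\equiv0$ for all the other items, so (1) and (2) give $g(F)\le|\nu|$. We may therefore assume that $R$ is finite. It is then positive and 1-Lipschitz.

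For $h\in F$, let $M_h=\max\{\pi_h,R(p_h)\}$ if $y_h=1$, and $M_h=\pi_h$ otherwise. For $\varphi\in\mathcal L$, put

$$\Lambda(\varphi)=\sum_{x\in X}\nu(x)\frac{\varphi(x)}{R(x)},\qquad\Gamma(\varphi)=\sum_{h\in F:\ \varphi(p_h)\ge M_h}c_h\frac{\varphi(p_h)}{M_h}.$$

**Lemma 10** *For every $\varphi\in\mathcal L$,*

$$b\cdot\varphi-\sum_{h\in F}s_h(\varphi(p_h)-\delta_h)^+\le|\nu|+4\Lambda(\varphi)-\Gamma(\varphi).$$

*Proof.* We cut $\varphi$ into pieces to which the items with $y_o<1$ contribute nothing. Let

$$\eta_0=\min\{\varphi,R\},\qquad\eta_j=\tfrac12\min\{(2^{1-j}\varphi-R)^+,R\}\quad(j\ge1).$$

Each $\eta_j$ lies in $\mathcal L$ and is at most $R$. We have $\varphi=\sum_{j\ge0}2^j\eta_j$, with finitely many nonzero terms. For $j\ge1$, $\eta_j(x)>0$ only if $2^{j-1}<\varphi(x)/R(x)$. Adding the inequalities (2) for the $\eta_j$, with coefficients $2^j$, gives

$$b\cdot\varphi-\sum_{i\in I(t)}Q_i\le|\nu|+4\Lambda(\varphi),\qquad\text{where }Q_i=\sum_j2^jP_i(\eta_j(p_i)).$$

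If $y_i<1$, then $Q_i=0$, because $\eta_j(p_i)\le R(p_i)\le r_i$. This includes all items outside $F$.

Let $h\in F$ and $a=\varphi(p_h)$. As the coefficients are at least 1, we have $Q_h\le s_h(a-\pi_h)^+\le s_h(a-\delta_h)^+$. We also have

$$Q_h\le s_ha(1-\pi_h/M_h).$$

For $y_h<1$ both sides vanish. For $y_h=1$ this follows from $(v-\pi_h)^+\le v(1-\pi_h/M_h)$ for $0\le v\le M_h$. Since $s_h\pi_h=s_h\delta_h+c_h$, we get $Q_h\le s_h(a-\delta_h)-c_ha/M_h$ whenever $a\ge M_h$. Summing over $h$ completes the proof. $\square$

**Theorem 1** *For online CFL with removable items and splittable demands, the algorithm formed by Procedures A, B and C is $O(1)$-competitive against an oblivious adversary. The ratio is at most $10^{12}$ in every metric space.*

*Proof.* Fix $\varphi\in\mathcal L$. For $k\in\mathbb Z$ and $\tau\ge\rho_{k+4}$, let

$$X_{k,\tau}=\{x:\ \rho_{k-1}<R(x)\le\rho_k,\ \varphi(x)>2\tau\}.$$

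Apply Lemma 9 to the items that attain $R(x)$ for some $x\in X_{k,\tau}$. Then $X_{k,\tau}\subseteq U$.

Consider a positive term $m_{k+3}(i,h)$ of $N$. We have $\pi_h\le\rho_{k+3}$. If $y_h=1$, then also $R(p_h)\le\rho_k+7\rho_{k+3}$ by Lemma 8(c). Hence $M_h\le\rho_{k+4}$. Moreover, $p_i$ is within $\rho_k+\rho_{k+3}\le\tau/2$ of $X_{k,\tau}$. So either $\varphi(p_h)>\tau$ or $d(p_i,p_h)>\tau/2$. By Lemma 8(b),

$$K\nu(X_{k,\tau})\le80\sum_{h\in F:\ M_h\le\rho_{k+4},\ \varphi(p_h)>\tau}c_h\ +\ 20\sum_{i,h:\ d(p_i,p_h)>\tau/2}m_{k+3}(i,h).\tag{7}$$

If $\rho_{k-1}<R(x)\le\rho_k$, then $\varphi(x)/R(x)\le(20/\rho_k)\big(\rho_{k+4}+(\varphi(x)/2-\rho_{k+4})^+\big)$. Therefore

$$\Lambda(\varphi)\le2\cdot10^5|\nu|+\sum_k\frac{20}{\rho_k}\int_{\rho_{k+4}}^\infty\nu(X_{k,\tau})\,d\tau .$$

Substitute (7). An item $h$ occurs in the first sum of (7) only if $\varphi(p_h)\ge M_h$. Its total contribution is at most

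$$\frac{1600}{K}\,c_h\varphi(p_h)\sum_{k:\ \rho_{k+4}\ge M_h}\frac1{\rho_k}\le\frac{2\cdot10^7}{K}\cdot\frac{c_h\varphi(p_h)}{M_h}.$$

The second sum of (7) contributes at most $8\cdot10^5\,T/K$ in total. Since $K=10^8$,

$$4\Lambda(\varphi)\le8\cdot10^5|\nu|+\Gamma(\varphi)+32\cdot10^5\,T/K .$$

The quantity $T$ does not depend on $\varphi$. So Lemmas 2 and 10 give

$$g(F)\le(1+8\cdot10^5)|\nu|+32\cdot10^5\,T/K .$$

By Lemmas 5 and 8, $ET\le24K|\nu|$ and $E\,c(F)\le870K|\nu|$. In particular, $F$ is feasible with probability 1, and

$$E[c(F)+g(F)]\le871\cdot10^8\,|\nu| .$$

Lemma 4 gives $|\nu|\le3\,OPT$. Returning to the original distances costs another factor 3. $\square$

We used infinitely many stages only for convenience. If $\Delta$ is the diameter of $X$, the proof applies (S4) to an item $o$ only at stages with $\rho_j\le1000(\pi_o+2\Delta)$. Whatever is left of $o$ after these stages may be dropped, and then finitely many stages suffice in each round.

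## 4 A lower bound for deterministic algorithms

An item of cost 0, placed at a client with size equal to its demand, switches that client off. Our adversary repeatedly switches off all clients except a small group that avoids the points nearest to the held items. The optimum falls, so the algorithm must hold few items, and another such group can be found. Each repetition increases the distance from the remaining clients to the held items by one.

We use a theorem of Erdős and Hajnal [5]. *For all $u,\gamma\ge2$, there is a $u$-uniform hypergraph with no Berge cycle of length at most $\gamma$, in which every set of at least half the vertices contains a hyperedge.* To see this, choose each $u$-subset of $n$ points with probability $n^{1-u+1/(2\gamma)}$. The expected number of short cycles is $O(\sqrt n)$. With high probability, every half of the points spans $\Omega(n^{1+1/(2\gamma)})$ hyperedges, so we can delete one hyperedge from each short cycle. Deleting isolated vertices preserves both properties, and we assume that there are none.

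**Theorem 2** *For every $\lambda$, there is a finite metric space with demands on which no deterministic algorithm for online CFL with removable items is $\lambda$-competitive. This holds even if all items have cost 0 or 1.*

*Proof.* We may assume that $\lambda$ is a positive integer. Let $L=3\lambda+1$ and $M=6\lambda$. Let $G_0$ be the complete graph on $M$ vertices. To obtain $G_{j+1}$, take a hypergraph as above with $u=|V(G_j)|$ and $\gamma=2L+1$, and put a copy of $G_j$ on each hyperedge. The clients are the vertices of $G_L$, each with demand $1/M$. The metric is the graph distance, truncated at $L+1$.

The adversary first presents, at every vertex, a *paid* item of cost 1 whose size is the total demand. It then chooses sets $X=X_0\supset X_1\supset\dots\supset X_L$. Here $X_\ell$ carries a copy $H_\ell$ of $G_{L-\ell}$, and $X_{\ell+1}$ is one of the hyperedges from which $H_\ell$ is built. On choosing $X_{\ell+1}$, it presents an item of cost 0 and size $1/M$ at each vertex of $X_\ell\setminus X_{\ell+1}$.

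We need two facts. First, once all vertices outside $X_\ell$ have their free items,

$$OPT\le3|X_\ell|/M.\tag{8}$$

Indeed, take a maximal family of disjoint copies of $G_0$ in $H_\ell$, and use one paid item in each, together with all the free items. Every vertex of $X_\ell$ lies in a copy of $G_0$, so it is within distance 2 of a chosen paid item.

Second, *no path of length at most $2L$ joins two distinct vertices of $X_\ell$ without using an edge of $H_\ell$.* This is clear for $\ell=0$. Suppose that it holds for $\ell$, and consider a path that violates it for $\ell+1$. A maximal subpath with no edge in $H_\ell$ would join two distinct vertices of $X_\ell$. Hence the whole path lies in $H_\ell$. The hyperedges that it uses, together with $X_{\ell+1}$, contain a Berge cycle of length at most $2L+1$, a contradiction.

Suppose now that the algorithm is $\lambda$-competitive. We maintain that every held paid item is at distance at least $\ell$ from $X_\ell$. This is trivial for $\ell=0$.

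Assume it for some $\ell<L$. By the second fact, a held paid item is at distance exactly $\ell$ from at most one vertex of $X_\ell$. By (8), at most $3\lambda|X_\ell|/M=|X_\ell|/2$ paid items are held. So at least half of the vertices of $X_\ell$ are at distance at least $\ell+1$ from all of them. These vertices contain a hyperedge, which the adversary takes as $X_{\ell+1}$. No further paid items arrive, so the invariant holds for $\ell+1$.

At the end, $|X_L|=M$ and $OPT\le3$. The algorithm must hold a paid item to be feasible. Apply (1) with $\varphi$ equal to the distance to the nearest held paid item. This gives $g(F)\ge L>3\lambda$, a contradiction. $\square$

The spaces in this proof are very large, and it does not determine how the deterministic ratio grows with the number of clients.

## 5 A special case where the demands decrease

Finally, suppose that all items are known and that the demands $b_1\ge b_2\ge\cdots$ are revealed online, with $b_1$ feasible. The algorithm must choose sets $F_1\supseteq F_2\supseteq\cdots$, so that a closed facility is never reopened. The cost of $F_t$ for the demand $b_t$ is compared with the optimum for $b_t$ over all the items.

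**Theorem 3** *For metric CFL with splittable, decreasing demands and no reopening, there is a randomized $O(1)$-competitive algorithm against an oblivious adversary. No deterministic algorithm has a constant ratio over all metrics, even for unit costs and sizes equal to the total initial demand.*

*Proof.* Run the algorithm of Theorem 1 with demand $b_1$, and present all the items. Whenever the demand at $x$ falls by $a$, present an auxiliary item at $x$ with cost 0 and size $a$. The algorithm holds all auxiliary items. In (1), such an item subtracts exactly $a\varphi(x)$, which is the effect of lowering the demand. So the original items that the algorithm holds satisfy the required bound.

For the lower bound, use the adversary of Theorem 2, and set a demand to zero wherever it would present a free item. $\square$

In particular, every feasible CFL instance has a random set of facilities, of expected opening cost $O(OPT)$, that contains a constant-factor approximation in expectation for each fixed smaller demand.
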